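# Mind the noise: safe rules in bounded time for every design

Claude

*Autonomous unpublished manuscript*

**Abstract.** GAP SAFE rules find the active variables of the Lasso after finitely many iterations. Known bounds on this number involve margins and condition numbers, which can be arbitrarily bad when features are correlated. We show that Gaussian noise in the response makes it possible to remove both dependencies, for every design and every signal. If the solution has $s$ nonzero coefficients out of $p$, then with high probability all the features that survive a safe test lie close to one subspace of dimension $O(s\log p)$. We deduce that, once a solver has reached the noise level, one sketch with $O(s\log^2p)$ rows makes the safe radius decay like $2^{-k}$. Up to logarithmic factors, an exact and certified solution then costs $s+(\|\hat\beta\|_1/\sigma)^{2/3}$ matrix-vector products, where $\sigma$ is the noise level. The remaining work is nearly linear in the dimensions of the design. The dependence of the number of products on $s$ is optimal up to logarithms.

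## 1 Introduction

The Lasso (Tibshirani, 1996) is used because its solutions are sparse, and one would like its cost to be governed by this sparsity. *Safe rules* (El Ghaoui et al., 2012) pursue this goal by removing features that are provably inactive. Dynamic rules (Bonnefoy et al., 2015) repeat the test while a solver runs. Fercoq, Gramfort and Salmon (2015) built such rules on the duality gap. They proved that these GAP SAFE rules identify the equicorrelation set in finite time with any converging solver.

How long is this time, and can it be bounded in terms of the size of the support? Earlier answers are of two kinds.

- The first kind depends on the design. Identification bounds involve a margin and the convergence constant of the solver (Nutini et al., 2019; Ndiaye et al., 2020). Homotopy needs only $s$ steps under incoherence (Donoho and Tsaig, 2008). Gradient and sketching methods converge geometrically under restricted eigenvalue conditions (Agarwal et al., 2012; Pilanci and Wainwright, 2016). Probabilistic analyses avoid such conditions by making the matrix random (Li and Singer, 2018; Anagnostides and Sandholm, 2024; Xiong, 2025).
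- The second kind holds for every design but does not benefit from a small support. Homotopy can take exponentially many steps (Mairal and Yu, 2012). The algorithm of Clarkson (1995), applied to the dual, makes $O(n\log p)$ passes for $n$ observations. Rates in the $\ell_1$ geometry are sublinear, including the recent $O(1/k^3)$ rate of Ouyang (2026).

We keep the design arbitrary and the estimator unchanged. The only randomness required of the data is the noise in the response. Our contributions are:

1. a structure theorem for the features that safe tests fail to remove;
2. a bound on the Gaussian width of all the level sets of the objective;
3. an exact algorithm whose number of products involves neither a margin nor a condition number.

Section 2 recalls the GAP SAFE test and shows that noise does not make the problem well conditioned. Section 3 contains the new results on safe rules, and Section 4 gives the algorithm and its cost. The probabilistic proofs are in the Appendix.

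### 1.1 Model and notation

The design $X=[x_1,\dots,x_p]\in\mathbb R^{n\times p}$ is any matrix, scaled so that $\|x_j\|\le1$. The response is
$$y=\mu+\sigma g,\qquad g\sim\mathcal N(0,I_n),\tag{1}$$
where $\mu\in\mathbb R^n$ and $\sigma>0$ are arbitrary. No linear model is assumed for $\mu$. By conditioning, (1) covers any noise that has an independent component $\mathcal N(0,\sigma^2I_n)$.

For a fixed $\lambda>0$, the primal and dual objectives are
$$P(\beta)=\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1,\qquad D(\theta)=\tfrac12\|y\|^2-\tfrac12\|y-\lambda\theta\|^2 .$$
The dual feasible set is $\Delta=\{\theta:\|X^\top\theta\|_\infty\le1\}$. The dual solution $\hat\theta$ is unique, and every primal solution satisfies $y=X\hat\beta+\lambda\hat\theta$. We write
$$\delta_j=1-|x_j^\top\hat\theta|,\qquad \mathcal E=\{j:\delta_j=0\},\qquad s=\operatorname{rank}X_{\mathcal E}$$
for the margins, the equicorrelation set and its rank. Almost surely, $s$ is the number of nonzero coefficients of a sparsest solution (Tibshirani and Taylor, 2012; Dossal et al., 2013).

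Given a failure probability $\eta\in(0,1/2]$, put
$$L=\log(2ep),\qquad h=(s+1)L+\log(1/\eta).$$
Thus $h$ depends on the sparsity of the solution actually obtained. The letters $C,c$ denote positive absolute constants that may change from line to line. A *product* is one multiplication of a vector by $X$ or $X^\top$. Arithmetic is exact.

### 1.2 A geometric detour

The residual $\lambda\hat\theta$ is the projection $\Pi(y)$ of $y$ onto the polyhedron $\lambda\Delta$. For a nonempty face $F$ with normal cone $N_F$, define the *cell*
$$K_F=\{y:\Pi(y)\in\operatorname{ri}F\}=\operatorname{ri}F+N_F .$$
The cells are convex, have nonempty interior and partition $\mathbb R^n$. On $K_F$ the set $\mathcal E$ is constant, and $s$ equals the codimension $k(F)$ of $F$.

The fit $v(y)=y-\Pi(y)=X\hat\beta$ is a monotone, 1-Lipschitz function of $y$. On $K_F$ it is affine. Its linear part $J_F$ is the orthogonal projector onto $\operatorname{span}N_F=\operatorname{span}X_{\mathcal E}$.

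A face of codimension $k$ is determined by $k$ of the $2p$ constraints. There are therefore at most $(2p)^k$ such faces, and
$$\sum_F e^{-(k(F)+1)L}\le1.\tag{2}$$

## 2 Safe rules

### 2.1 Sphere tests

For $\theta\in\Delta$, the duality gap $G=P-D$ can be written
$$G(\beta,\theta)=\tfrac12\|y-X\beta-\lambda\theta\|^2+\lambda\sum_j\big(|\beta_j|-\beta_jx_j^\top\theta\big).\tag{3}$$
The GAP SAFE sphere has center $\theta$ and radius $r=\sqrt{2G(\beta,\theta)}/\lambda$. It contains $\hat\theta$ (Fercoq et al., 2015), so
$$|x_j^\top\theta|+r\|x_j\|<1\quad\Longrightarrow\quad j\notin\mathcal E.\tag{4}$$
The Lasso restricted to a set $\mathcal A\supseteq\mathcal E$ has the same solutions as the full problem. For (4) to hold, it is thus enough that $\beta$ be supported on $\mathcal A$ and that $\theta$ be feasible for the columns in $\mathcal A$.

Taking $\theta=\hat\theta$ in (3) gives a lower bound on the suboptimality:
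$$\operatorname{sub}(\beta):=P(\beta)-P(\hat\beta)\ \ge\ \tfrac12\|X(\beta-\hat\beta)\|^2+\lambda\sum_j\delta_j|\beta_j|.\tag{5}$$

### 2.2 Dynamic safe rules

A dynamic rule applies (4) along the iterates of a solver. With coordinate descent, its identification time is unbounded even under (1).

**Example 1.** Let $n=p=2$, $\lambda=\sigma=1$, $\mu=(6,4)$ and $x_{1,2}=(\cos\alpha,\mp\sin\alpha)$, with $\alpha>0$ small. With probability at least $0.99$, $y\in[3,9]\times[1,7]$. Put $b_j=x_j^\top y-1$. Then $\hat\beta=(0,b_2)$ and $\delta_1$ is of order $\alpha$.

Started at zero, coordinate descent repeats $\beta_1\leftarrow b_1-\beta_2\cos2\alpha$ and $\beta_2\leftarrow b_2-\beta_1\cos2\alpha$. Each epoch increases $\beta_2$ by $O(\alpha)$, so $\beta_1\ge1$ for $c/\alpha$ epochs. During this time, (5) and the strong concavity of $D$ give $r^2\ge2\delta_1+\|\theta-\hat\theta\|^2$ for every $\theta\in\Delta$. Hence either $r\ge1$ or $r-\|\theta-\hat\theta\|>\delta_1$. In both cases test (4) keeps $x_1$.

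In this example the margin tends to zero with $\alpha$, and nearly optimal points stay far from $\hat\beta$. So no bound on the margin or on the conditioning follows from (1).

## 3 New contributions on safe rules

### 3.1 What survives a safe test

The feature $x_1$ of Example 1 has a small margin because it almost lies in the span of $x_2$. Our first theorem says that, under noise, closeness to a small subspace is the only cause of small margins.

**Theorem 1.** *For all $X,\mu,\sigma,\lambda$, the following holds with probability at least $1-\eta$.*

*(i) There is a subspace $U\subseteq\mathbb R^n$ of dimension at most $Ch$ such that*
$$\operatorname{dist}(x_j,U)\le\Lambda\lambda\delta_j\quad\text{for all }j,\qquad\text{where }\Lambda=\frac{ChL^2}{\eta\sigma}.$$

*(ii) Every $y'$ with $\|y'-y\|\le\sigma e^{-Ch}$ lies in the same cell as $y$.*

*Proof.* By (2), the cell of $y$ usually has probability at least $e^{-h}$. A convex set with this much mass is thin in only $O(h)$ directions. The main step is to show that $y$ lies well inside its cell, with no loss depending on $n$. The complete argument is in Sections A.1 to A.3. ∎

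A feature that survives a test with a safe region of diameter $d$ has $\delta_j\le d$. By (i), all the survivors are within $\Lambda\lambda d$ of $U$, however many they are. The same $U$ works for every $d$.

The subspace $U$ contains the columns indexed by $\mathcal E$. So (5) gives, for every $\beta$ and every $\theta\in\Delta$,
$$\operatorname{dist}\big(X(\beta-\hat\beta),U\big)\le\sum_j|\beta_j|\operatorname{dist}(x_j,U)\le\Lambda\operatorname{sub}(\beta)\le\Lambda\,G(\beta,\theta).\tag{6}$$
The error of the residual can thus be of order $\sqrt G$ in only $O(h)$ directions. In the others it is linear in the gap.

**Remark 1.** Noise is needed here. Take $n=p$, $y=4\lambda e_1$, $x_1=e_1/2$ and $x_j=((1-\delta)e_1+e_j)/2$ for $j\ge2$. Then $s=1$ and $\delta_j=\delta$ for $j\geq2$. For any fixed $\Lambda$ and small enough $\delta$, the inequality in (i) forces $\dim U=p$.

### 3.2 Level sets: leveraging the noise

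For $\varepsilon>0$, let
$$T_\varepsilon=\{X(\beta-\hat\beta):\operatorname{sub}(\beta)\le\varepsilon\}.$$
This convex set contains $0$ and lies in the ball of radius $\sqrt{2\varepsilon}$. Its Gaussian width is $w(T_\varepsilon)=\mathbb E_\xi\sup_{z\in T_\varepsilon}\xi^\top z$, where $\xi\sim\mathcal N(0,I_n)$ is independent of $y$. The trivial bound is $\sqrt{2n\varepsilon}$. Below the noise level, $n$ can be replaced by $hL$.

**Theorem 2.** *For all $X,\mu,\sigma,\lambda$, with probability at least $1-\eta$,*
$$w(T_\varepsilon)\le C\Big(\sqrt{hL\,\varepsilon}+\frac{L\varepsilon}{\sigma}\Big)\qquad\text{for all }\varepsilon>0.$$

*Proof.* For small $\varepsilon$ this follows from (6). For larger $\varepsilon$, the width is controlled by the average sparsity of the Lasso at slightly noisier responses. See Section A.4. ∎

### 3.3 Support discovery in bounded time

Let $S\in\mathbb R^{m\times n}$ and let $\mathcal A\supseteq\mathcal E$ be the current safe active set. The *sketched step* from $\beta$ is
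$$\beta^+\in\operatorname*{argmin}_{\operatorname{supp}b\subseteq\mathcal A}\ \widetilde P(b),\qquad \widetilde P(b)=\tfrac12\|SX(b-\beta)\|^2-(y-X\beta)^\top X(b-\beta)+\lambda\|b\|_1,\tag{7}$$
$$\lambda\theta^+=y-X\beta-S^\top SX(\beta^+-\beta).\tag{8}$$
Step (7) is the iterative Hessian sketch of Pilanci and Wainwright (2016). Their analysis uses the width of the tangent cone at the solution, which they bound for the Lasso through restricted eigenvalues. The next proposition adapts their argument to level sets.

**Proposition 1.** *Let $M=S^\top S-I_n$. Suppose that $|z^\top Mz'|\le\varepsilon/8$ for all $z,z'\in T_\varepsilon$, and that $\operatorname{sub}(\beta)\le\varepsilon$. Then (7) has a minimizer, and every minimizer satisfies $\operatorname{sub}(\beta^+)\le\varepsilon/4$.*

*Proof.* Put $z=X(b-\hat\beta)$ and $z_0=X(\beta-\hat\beta)$. Expanding the squares gives
$$\widetilde P(b)-\widetilde P(\hat\beta)=\operatorname{sub}(b)+\tfrac12z^\top Mz-z^\top Mz_0 .$$
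If $\operatorname{sub}(b)=\varepsilon/4$, the right side is at least $\varepsilon/4-3\varepsilon/16>0$. By convexity along segments starting at $\hat\beta$, we get $\widetilde P(b)>\widetilde P(\hat\beta)$ whenever $\operatorname{sub}(b)\ge\varepsilon/4$. The point $\hat\beta$ is supported on $\mathcal A$ and the set $\{\operatorname{sub}\le\varepsilon/4\}$ is compact, so both claims follow. ∎

The dual point (8) has a property that the rescaled residual lacks: its safe radius measures a perturbation of the response. This is what removes the margin from our bounds.

**Proposition 2.** *The point $\theta^+$ is feasible for the columns in $\mathcal A$, and the safe radius of $(\beta^+,\theta^+)$ satisfies $\lambda r=\|MX(\beta^+-\beta)\|$. If the closed ball of center $y$ and radius $\lambda r$ lies in one cell, then*
$$\{j\in\mathcal A:|x_j^\top\theta^+|=1\}=\mathcal E .$$

*Proof.* Optimality in (7) means that $x_j^\top\theta^+\in\partial|\cdot|(\beta_j^+)$ for $j\in\mathcal A$. This gives feasibility and makes the sum in (3) vanish. With $y'=X\beta^++\lambda\theta^+$, we obtain $\lambda r=\|y-y'\|=\|MX(\beta^+-\beta)\|$.

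The pair $(\beta^+,\theta^+)$ is optimal for the response $y'$ and the columns in $\mathcal A$. Suppose that $y'$ is in the cell of $y$. Then the full problem at $y'$ has equicorrelation set $\mathcal E\subseteq\mathcal A$, so it has the same dual solution as the restricted problem. This solution is $\theta^+$. ∎

**Theorem 3.** *Let $y$ satisfy the conclusions of Theorems 1 and 2. Let $m\ge ChL$, and let $S$ have independent $\mathcal N(0,1/m)$ entries. Start from any $\beta_0$ with*
$$\operatorname{sub}(\beta_0)\le\varepsilon_0:=c\,\sigma^2m/L^2,$$
*and alternate sketched steps with test (4). With probability at least $1-\eta$ over $S$, the first $m$ steps are well defined, and for $1\le k\le m$,*
$$\operatorname{sub}(\beta_k)\le4^{-k}\varepsilon_0,\qquad \lambda r_k\le C\,2^{-k}\sqrt{n\varepsilon_0}.$$
*If moreover $k\ge C(h+\log(nm))$, then $\{j\in\mathcal A:|x_j^\top\theta_k|=1\}=\mathcal E$.*

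*Proof.* We use the matrix deviation inequality (Liaw et al., 2017). For a bounded set $T\ni0$ and $x\ge0$, with probability at least $1-2e^{-x^2}$,
$$\sup_{z\in T}\big|\|Sz\|-\|z\|\big|\le\frac{C}{\sqrt m}\Big(w(T)+x\sup_{z\in T}\|z\|\Big).$$
Fix $\varepsilon\le\varepsilon_0$ and take $T=2(T_\varepsilon-T_\varepsilon)$. This set contains $z\pm z'$ for all $z,z'\in T_\varepsilon$. Its width is $4w(T_\varepsilon)$ and its radius is at most $4\sqrt{2\varepsilon}$.

By Theorem 2, the ratio $w(T_\varepsilon)/\sqrt{m\varepsilon}$ can be made as small as we wish by the choice of the constants in $m$ and $\varepsilon_0$. With $x=c\sqrt m$, the deviation is then at most a small multiple of $\sqrt\varepsilon$. Polarization gives the hypothesis of Proposition 1.

Apply this to $\varepsilon=4^{-k}\varepsilon_0$ for $0\le k<m$, and add the standard bound $\|S\|\le2+\sqrt{n/m}$. The total failure probability is at most $(2m+1)e^{-cm}\le\eta$. The bound on $\operatorname{sub}(\beta_k)$ follows by induction.

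For $z=X(\beta_k-\beta_{k-1})$, both $\|z\|$ and $\|Sz\|$ are at most $C2^{-k}\sqrt{\varepsilon_0}$. The bound on $r_k$ follows from $\lambda r_k\le\|S\|\|Sz\|+\|z\|$. For the stated values of $k$, $\lambda r_k$ is below the radius in Theorem 1(ii), and Proposition 2 applies. ∎

**Remark 2.** Any solver may supply $\beta_0$. For $m$ of order $hL$, the required accuracy is at least $c\sigma^2(s+1)$, the statistical precision of an $s$-dimensional fit. Along a path, the solution at a previous value $\lambda'>\lambda$ has suboptimality at most $(\lambda'-\lambda)(\|\hat\beta^{(\lambda)}\|_1-\|\hat\beta^{(\lambda')}\|_1)$. When this is below $\varepsilon_0$, no other solver is needed.

## 4 Algorithm and cost

### 4.1 An exact solver

For the warm start we use the accelerated composite gradient method in the $\ell_1$ geometry (Tseng, 2008; Nesterov and Nemirovski, 2013). An iteration costs $O(1)$ products and $O(n+p)$ other operations. After $k$ iterations from zero,
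$$\operatorname{sub}(\beta)\le CL\|\hat\beta\|_1^2/k^2.\tag{9}$$
The following algorithm needs no knowledge of $s$, $\sigma$ or $\|\hat\beta\|_1$.

**Algorithm 1: sketched steps with GAP SAFE rules**

*Input:* $X,y,\lambda$. Set $\mathcal A=\{1,\dots,p\}$. For $m=1,2,4,\dots$:

1. Obtain $\beta$ from $m$ accelerated iterations.
2. Draw $S$ as in Theorem 3, or take $S=I_n$ if $m\ge n$. Compute $SX$.
3. Repeat $m$ times: update $(\beta,\theta)$ by (7) and (8), then shrink $\mathcal A$ by (4). If (7) has no minimizer, go to the next $m$.
4. Let $\mathcal E'=\{j\in\mathcal A:|x_j^\top\theta|=1\}$. Choose $\mathcal I\subseteq\mathcal E'$ indexing a basis of the span of $SX_{\mathcal E'}$, and an orthonormal basis $Q$ of the span of $X_{\mathcal I}$. Let $\beta$ solve the Lasso with data $(Q^\top X_{\mathcal E'},Q^\top y)$, padded with zeros.
5. Set $\theta=(y-X\beta)/\lambda$. If $\theta\in\Delta$ and $G(\beta,\theta)=0$, return $\beta$ and $\{j:|x_j^\top\theta|=1\}$.

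**Theorem 4.** *On every input, Algorithm 1 terminates and returns an exact Lasso solution together with $\mathcal E$. Under (1), for all $X,\mu,\sigma,\lambda$, with probability at least $1-\eta$ it uses $O(m_*)$ products, where*
$$m_*=hL+\log n+L\big(\|\hat\beta\|_1/\sigma\big)^{2/3}.$$
*On this event, the remaining work consists, in expectation, of $O(nm_*^2+pm_*^3L)$ operations and $O(m_*^2L)$ convex quadratic programs. Each program has $O(m_*)$ variables and $O(m_*^2)$ constraints.*

*Proof.* Step 5 certifies the output. If $S=I_n$, one sketched step is exact, so the algorithm stops at the latest when $m\ge n$.

Suppose that $y$ satisfies Theorems 1 and 2. Consider the first round with $m\ge Cm_*$, and assume $m<n$. This value of $m$ depends only on $y$. By (9), step 1 gives $\operatorname{sub}(\beta)\le\varepsilon_0$. Theorem 3 with $k=m$ then gives $\mathcal E'=\mathcal E$.

Since $m\ge s$, the matrix $S$ is almost surely injective on the span of $X_{\mathcal E}$. Hence $Q$ is a basis of this span, and step 4 solves the Lasso. Replacing $\eta$ by $\eta/3$ gives the stated probability.

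A round uses $O(m)$ products and $O((n+p)m^2)$ operations of linear algebra. It also solves $m+1$ problems. The dual of (7) is
$$\min_{z\in\mathbb R^m}\ \tfrac12\|z+SX\beta\|^2\quad\text{subject to}\quad|x_j^\top(y-X\beta)-(Sx_j)^\top z|\le\lambda\quad(j\in\mathcal A).$$
Its multipliers give $\beta^+$, and it is infeasible exactly when (7) has no minimizer. The dual of step 4 has the same form.

These are LP-type problems of combinatorial dimension at most $m+1$. Clarkson's reweighting algorithm solves each one in $O(mL)$ expected iterations (Clarkson, 1995; Gärtner and Welzl, 1996). An iteration solves a subproblem with $O(m^2)$ constraints and checks all the constraints in $O(mp)$ operations. Summing over the values of $m$ completes the proof. ∎

### 4.2 Number of products needed

The linear dependence on $s$ cannot be improved for exact solvers.

**Proposition 3.** *Let $p\ge3$. Consider an algorithm, possibly randomized, that accesses $X$ through at most $p-3$ products. There is an instance of (1) with $n=p$ on which, with probability at least $0.9$, we have $s=p$ and $\|\hat\beta\|_1/\sigma\le Cp\sqrt L$, and the algorithm does not return $\hat\beta$.*

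*Proof.* See Section A.5. ∎

On these instances, and for constant $\eta$, Theorem 4 gives $O(s\log^2s)$ products.

## 5 Conclusion

Noise in the response does not improve the conditioning of the Lasso. It does confine the features that are hard to screen to the vicinity of a subspace whose dimension is close to the size of the support. This turns finite-time identification into a bound that is uniform over all designs. The tests remain safe for every input, and only the running time is random.

Our results are theoretical. We have not optimized the constants or run experiments. The small quadratic programs are counted separately because no strongly polynomial algorithm is known for them. We do not know whether the term $(\|\hat\beta\|_1/\sigma)^{2/3}$ can be removed at comparable arithmetic cost. Non-polyhedral penalties, such as the group Lasso, are a natural next case.

## A Supplementary materials

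We prove Theorems 1 and 2 with failure probability $C\eta$. Replacing $\eta$ by $\eta/C$ changes only the constants.

In Sections A.1 to A.3 we translate and rescale the polyhedron so that $\mu=0$ and $\sigma=1$. Let $\gamma$ be the law of $g$, let $\gamma_u$ be the law of $ug$, and let $\mathbb B$ be the unit ball. We use Gaussian concentration: a 1-Lipschitz function of $g$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.

Define the deterministic quantities
$$k_*=\min\{k:\mathbb P(s\le k)\ge\eta\},\qquad h_*=(k_*+1)L+\log(1/\eta).$$
By minimality of $k_*$, we have $h_*\le h$ with probability at least $1-\eta$.

### A.1 Convex sets of given Gaussian mass

The first lemma collects consequences of classical inequalities.

**Lemma 1.** *Let $K$ be convex with $\gamma(K)=e^{-\ell}>0$. Let $z$ and $\Sigma$ be the mean and covariance of $\gamma(\cdot\mid K)$, and let $\nu_i$ be the eigenvalues of $\Sigma$. Then:*

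*(a) $\|z\|^2+\sum_i(\nu_i-1-\log\nu_i)\le2\ell$;*

*(b) the closure of $K$ contains $z+\Sigma^{1/2}\mathbb B$;*

*(c) $\gamma_u(K)\le\gamma(K)^{1/u^2}$ for all $u\ge1$.*

*Proof.* (a) The relative entropy of $\gamma(\cdot\mid K)$ with respect to $\gamma$ is $\ell$. Among laws with mean $z$ and covariance $\Sigma$, the Gaussian one has the smallest relative entropy. Its value is half the left side.

(b) Let $f$ be affine and nonnegative on $K$. Under $\gamma(\cdot\mid K)$, it is a nonnegative log-concave variable. Its standard deviation is therefore at most its mean (Karlin et al., 1961), that is, $\|\Sigma^{1/2}\nabla f\|\le f(z)$. So every closed half-space containing $K$ contains the ellipsoid.

(c) Put $\ell(u)=-\log\gamma_u(K)$, and let $z_u,\Sigma_u$ be the mean and covariance of $\gamma(\cdot\mid K/u)$. Differentiating the density gives
$$-u\,\ell'(u)=\|z_u\|^2+\operatorname{tr}\Sigma_u-n .$$
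Conditioning a Gaussian on a convex set does not increase its covariance (Brascamp and Lieb, 1976). With (a), the right side is thus at most $2\ell(u)$. Hence $u^2\ell(u)$ is nondecreasing. ∎

### A.2 Sparsity under slightly larger noise

The next lemma bounds the upper tail of $s$ in terms of its lower quantile $k_*$, and shows that the bound survives a small increase of the noise. The change of variables in the proof is related to the Steiner formulas that McCoy and Tropp (2014) use for cones. Variance bounds for $s$ were obtained by Bellec and Zhang (2021).

**Lemma 2.** *If $1\le u^2\le1+1/(4000L^2)$, then*
$$\mathbb E_{\gamma_u}\exp\Big(\frac{s}{4000L}\Big)\le e^{Ch_*}.$$
*In particular, $\mathbb E_{\gamma_u}s\le Ch_*L$.*

*Proof. Step 1: the fit is concentrated.* By (2), at most $e^{(k_*+1)L}$ faces have codimension at most $k_*$. One of them, $F_*$, therefore has $\gamma(K_{F_*})\ge e^{-h_*}$. On its cell, $v(g)=J_{F_*}g+v_0$ for a fixed vector $v_0$. Define $f=v-v_0$ on all of $\mathbb R^n$.

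Let $x=\sqrt{2(h_*+1)}$. Each of the events
$$\|J_{F_*}g\|\ge\sqrt{k_*}+x,\qquad\|f(g)\|\le\mathbb E\|f\|-x$$
has probability at most $e^{-h_*-1}$. Some point of $K_{F_*}$ avoids both, and so
$$\mathbb E\|f\|\le\sqrt{k_*}+2x\le5\sqrt{h_*}.$$

*Step 2: the tail for $u=1$.* Fix an integer $k\ge10^4h_*L$. Let $J_F'$ be the projector onto the span of $N_F$ and $v_0$. Define
$$B=\Big\{g:\ g\in K_F\text{ with }k(F)=k,\quad\|f(g)\|\le\tfrac1{10}\sqrt{k/L},\quad\|J_F'g\|\le3\sqrt{kL}\Big\}.$$
By Step 1, the bound on $\|f(g)\|$ fails with probability at most $e^{-k/(800L)}$. Each $J_F'$ has rank at most $k+1$, and $3\sqrt{kL}\ge\sqrt{k+1}+\sqrt{2kL}$. So the bound on $\|J_F'g\|$ fails for some face of codimension $k$ with probability at most $(2p)^ke^{-kL}=e^{-k}$.

The map $\Phi(g)=g+f(g)$ is injective, because $v$ is monotone. On $K_F$ it is affine, with determinant $\det(I+J_F)=2^{k(F)}$. For $g\in K_F$, the vector $f(g)$ lies in the range of $J_F'$. Hence $g^\top f(g)+\frac12\|f(g)\|^2\le0.31k$ on $B$, and
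$$1\ge\gamma(\Phi(B))=\int_B2^ke^{-g^\top f(g)-\|f(g)\|^2/2}\,d\gamma\ge e^{k/3}\gamma(B).$$
Adding the three contributions gives
$$\gamma(s=k)\le3e^{-k/(800L)}\le e^{-k/(1000L)}.$$

*Step 3: larger noise.* Put $a=1/u^2$, so that $a\ge3/4$ and $1-a\le1/(4000L^2)$. For the same values of $k$, Lemma 1(c) and Hölder's inequality give
$$\gamma_u(s=k)\le\sum_{k(F)=k}\gamma(K_F)^a\le e^{(1-a)kL}\,\gamma(s=k)^a\le e^{-k/(2000L)}.$$
The exponential moment is therefore at most $e^{2.5h_*}+4000L\le e^{Ch_*}$. The bound on the mean follows from Jensen's inequality. ∎

### A.3 Proof of Theorem 1

Set
$$t=\frac{\eta}{12000\,h_*L^2},\qquad u=\frac1{1-t}.$$
Then $u^2\le1+3t$, so Lemma 2 applies. Let $\pi_F=\gamma_u(K_F)$, and let $z_F,\Sigma_F$ be the mean and covariance of $\gamma_u(\cdot\mid K_F)$.

Lemma 1(a), applied to $K_F/u$, gives $\|z_F\|^2\le2u^2\log(1/\pi_F)$. By Gibbs' inequality with the weights in (2), and then by Lemma 2,
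$$\sum_F\pi_F\|z_F\|^2\le2u^2L\,(\mathbb E_{\gamma_u}s+1)\le Ch_*L^2.\tag{10}$$

Consider the shrunken cell $K_F^t=(1-t)K_F+tz_F\subseteq K_F$. A change of variables and Jensen's inequality give
$$\gamma(K_F^t)=\int_{K_F}e^{-t(1-t)x^\top z_F-t^2\|z_F\|^2/2}\,d\gamma_u(x)\ \ge\ \pi_F\big(1-t\|z_F\|^2\big).$$
Call $F$ *heavy* if $\pi_F\ge\eta e^{-(k(F)+1)L}$. By (2), the heavy faces have total weight at least $1-\eta$. The shrunken cells are disjoint, so (10) gives
$$\mathbb P\big(g\in K_F^t\text{ for some heavy }F\big)\ge1-\eta-Cth_*L^2\ge1-C\eta .$$

Assume this event and $h_*\le h$. By Lemma 1(b) and convexity, the closure of the cell of $y$ contains the following ellipsoid, written in the original scale:
$$y+\sigma t\,\Sigma_F^{1/2}\mathbb B.\tag{11}$$
Since $F$ is heavy, $\log(1/\pi_F)\le h$. Apply Lemma 1(a) to $K_F/u$ and recall that $u\ge1$. All the eigenvalues of $\Sigma_F$ are then at least $e^{-2h-1}$, and at most $4h$ of them are below $1/4$.

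The first fact and the bound $t\ge e^{-Ch}$ show that the interior of (11) contains the closed ball of center $y$ and radius $\sigma e^{-Ch}$. This proves (ii).

For (i), let $W$ be spanned by the eigenvectors of $\Sigma_F$ with eigenvalue below $1/4$. Put $U=W+\operatorname{span}X_{\mathcal E}$, so that $\dim U\le5h$. Fix $j$. The two functions $y'\mapsto\lambda\mp x_j^\top\Pi(y')$ are nonnegative. On the closure of the cell they are affine, with gradients $\mp(I-J_F)x_j$. Their nonnegativity on (11) gives
$$\lambda\delta_j\ge\sigma t\,\|\Sigma_F^{1/2}(I-J_F)x_j\|\ge\frac{\sigma t}2\operatorname{dist}\big((I-J_F)x_j,W\big)\ge\frac{\sigma t}2\operatorname{dist}(x_j,U).$$
This proves (i), even with the deterministic constant $\Lambda_*=2/(\sigma t)\le\Lambda$. ∎

### A.4 Proof of Theorem 2

We work in the original scale, on the event of Section A.3.

*Small levels.* Let $z\in T_\varepsilon$. Its component in $U$ has norm at most $\sqrt{2\varepsilon}$. By (6), its other component is a combination of at most $p$ fixed unit vectors, with coefficients of $\ell_1$ norm at most $\Lambda_*\varepsilon$. Hence
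$$w(T_\varepsilon)\le\sqrt{10h\varepsilon}+\Lambda_*\varepsilon\sqrt{2L}.$$
This proves the claim for $\varepsilon\le\Lambda_*^{-2}$.

*Other levels.* We link the width to the degrees of freedom, in the spirit of the link between width and risk in Chatterjee (2014). Define
$$\varphi(y')=\max_\beta\Big\{y'^\top X\beta-\tfrac12\|X\beta\|^2-\lambda\|\beta\|_1\Big\}=\tfrac12\operatorname{dist}(y',\lambda\Delta)^2 .$$
Its gradient is the Lipschitz map $v$. Its Laplacian equals $\operatorname{tr}J_F=s(y')$ almost everywhere.

For every $\beta$ and $\tau>0$, the definition of $\varphi$ gives
$$\varphi(y+\tau\xi)\ge\varphi(y)-\operatorname{sub}(\beta)+\tau\xi^\top X\beta .$$
Subtract $\tau\xi^\top X\hat\beta$, maximize over $\{\operatorname{sub}\le\varepsilon\}$ and average over $\xi$. By the heat equation,
$$\tau\,w(T_\varepsilon)\le\varepsilon+\mathbb E_\xi\varphi(y+\tau\xi)-\varphi(y)=\varepsilon+\frac{\tau^2}2A_\tau,\tag{12}$$
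where
$$A_\tau=\frac1{\tau^2}\int_0^{\tau^2}\mathbb E_\xi\,s(y+\sqrt a\,\xi)\,da .$$

Let $\tau_0=\sigma/(64L)$. For $a\le\tau_0^2$, the law of $y+\sqrt a\,\xi$ is covered by Lemma 2. Jensen's inequality thus gives $\mathbb E\exp(A_\tau/(4000L))\le e^{Ch_*}$ for $\tau\le\tau_0$. By Markov's inequality, for a large enough $C$,
$$\mathbb P(A_\tau>Ch_*L)\le e^{-2h_*}.$$

Consider the values $\tau=2^{-i}\tau_0$, $i\ge0$, that are at least $1/(2\Lambda_*\sqrt{h_*L})$. There are $O(h_*)$ of them. The bound $A_\tau\le Ch_*L$ holds for all of them, except with probability at most $Ch_*e^{-2h_*}\le C\eta$.

Given $\varepsilon\ge\Lambda_*^{-2}$, take the largest such $\tau$ that does not exceed $\sqrt{\varepsilon/(h_*L)}$. Then (12) yields
$$w(T_\varepsilon)\le\frac\varepsilon\tau+C\tau h_*L\le C\Big(\sqrt{h_*L\,\varepsilon}+\frac{L\varepsilon}\sigma\Big).$$
Since $h_*\le h$, the theorem follows. ∎

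### A.5 Proof of Proposition 3

Take $\lambda=\sigma=1$ and $\mu=C\sqrt L\,\mathbf 1$. Let $X=(I+aZ)/2$, where $Z$ has independent standard Gaussian entries and $a>0$ is small. For $a=0$ and $y_j>2$, the solution is $\hat\beta_j=2y_j-4$. By continuity, with probability at least $0.99$, the matrix $X$ is invertible, its columns have norm at most one, and $0<\hat\beta_j\le C\sqrt L$ for all $j$. On this event, $s=p$ and $X^\top(y-X\hat\beta)=\mathbf 1$.

After the algorithm returns $\beta$, append the two products $X\beta$ and $X^\top(y-X\beta)$. There are now at most $p-1$ products. Let $W$ be the span of the answers to the products with $X^\top$. On the event above, success implies $\mathbf 1\in W$. We show by induction that almost surely $\mathbf 1\notin W$.

Suppose that $i$ products with $X$ and $j$ products with $X^\top$ have been made, with $i+j\le p-2$, and that $\mathbf 1\notin W$ so far. Consider a new product $X^\top\theta$. If $\theta$ is in the span of the earlier arguments of $X^\top$, then $W$ does not change. Otherwise, given the past, the answer is a nondegenerate Gaussian vector on an affine space of dimension at least $p-i\ge j+2$. It can bring $\mathbf 1$ into the span only by falling in $W+\mathbb R\mathbf 1$. This space has dimension at most $j+1$, so that has probability zero.

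Averaging over $Z$ gives a fixed design with the stated properties. ∎
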